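# Adaptive Directional Metropolis-within-Gibbs: a Counterexample, and a Short Ergodicity Proof under Added Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai (2009) states that the random-scan and systematic-scan adaptive directional Metropolis-within-Gibbs algorithms are ergodic under five conditions, A1–A5. We show by a one-dimensional Gaussian example that this is false for the algorithm as printed. We then give a short, self-contained proof of a corrected theorem. It adds Diminishing Adaptation, uniform bounds on the proposal densities and, for the systematic scan, tightness of the proposals. It keeps the tail condition A4 with its original constants and does not need A5. The added conditions hold for Gaussian proposals with capped variances when the sampler is retuned with probability tending to zero.

## 1 Introduction

Markov chain Monte Carlo methods sample from a distribution by running a chain that leaves it invariant. Adaptive methods, such as that of Haario et al. (2001), tune the chain from its own history, and this can destroy convergence. Roberts and Rosenthal (2007) showed that two conditions, Diminishing Adaptation and Containment, are enough to preserve it.

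For Metropolis-within-Gibbs samplers on fixed axes, Roberts and Rosenthal (1998) and Fort et al. (2003) used negative powers of the target density as drift functions. Bai et al. (2011) and Łatuszyński et al. (2013) developed adaptive versions. Bai (2009) let the axes follow the eigenvectors of the empirical covariance matrix, and his Theorem 1 asserts ergodicity for both scans. Two recent results are related but do not give this theorem. The criterion of Chotard (2026) requires the singular part of each kernel to be discrete, which excludes moves along lines when $d\ge2$. Kwon et al. (2026) transfer $L^2$ spectral gaps between the scans under a blockwise contraction condition.

In Section 2 we recall Bai's algorithm and conditions. In Section 3 we give a counterexample to his theorem. **We therefore do not prove the theorem at its printed strength, at which it is false.**

In Section 4 we state the corrected theorem. It assumes Diminishing Adaptation, which Bai's proof claims to derive, and uniform bounds on the proposals (with tightness for the systematic scan). We also give a small change to the algorithm that enforces these conditions for Gaussian proposals.

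Section A contains the proof, which quotes no convergence theorem. Its core is a comparison of two numbers. Per $d$ updates, uphill moves raise the negative log-density by at most $d/e<0.37d$ on average, while in the tails downhill moves lower it by at least $0.4d$.

## 2 Background

Let $\pi$ have density $t$ on $\mathbb R^d$. A parameter $\gamma\in\mathcal Y$ specifies, measurably, an orthonormal basis $u_1,\dots,u_d$ and densities $q_1,\dots,q_d$ on $\mathbb R$. Write $\mathcal Q$ for the set of all densities that occur. From $x$, the kernel $P_i$ proposes $y=x+Zu_i$ with $Z\sim q_i$, and accepts it with probability $1\wedge t(y)/t(x)$. The random scan and the systematic scan use, respectively,

$$P_\gamma=\frac1d\sum_{i=1}^dP_i\qquad\text{and}\qquad P_\gamma=P_1\cdots P_d. \tag{2.1}$$

Both preserve $\pi$ when the $q_i$ are even.

An adaptive algorithm is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal F_n)$, such that $X_{n+1}$ has law $P_{\Gamma_n}(X_n,\cdot)$ given $\mathcal F_n$. It is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$ from every starting point, where $\|\mu\|=\sup_A|\mu(A)|$.

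The *adaptive directional Metropolis-within-Gibbs* (ADMG) algorithm takes as its basis the eigenvectors of the empirical covariance matrix $\Sigma_n$ of $X_0,\dots,X_n$. If $\lambda_i^{(n)}$ are the eigenvalues, its Step 5 gives $q_i$ the variance

$$v_i^{(n)}=0.01+\lambda_i^{(n)}\exp\big(2d(\alpha_n-0.3)\big). \tag{2.2}$$

Here $\alpha_n$ is the mean acceptance probability over a block of $k$ proposals, with $k$ fixed. We use the last completed block, so that $\alpha_n$ is known at time $n$. While $\Sigma_n$ is singular, an ordinary coordinate sampler is used. The random-scan and systematic-scan versions are called ADRSMG and ADSSMG.

Put $\hat x=x/|x|$ and $\mathcal C(x)=\{u:|u|=1,\ \langle\hat x,u\rangle\ge d^{-1/2}\}$. Bai's conditions are as follows.

**A1:** $t$ is positive and continuously differentiable.

**A2:** Every $q\in\mathcal Q$ is even.

**A3:** Every $q\in\mathcal Q$ is bounded away from zero on some neighbourhood of $0$.

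**A4:** There are $\beta>0$ and $1/\beta\le\delta<\Delta<\infty$ such that, for each $z\in[\delta,\Delta]$,

$$\limsup_{|x|\to\infty}\ \sup_{u\in\mathcal C(x)}\ \max\left\{\frac{t(x)}{t(x-zu)},\frac{t(x+zu)}{t(x)}\right\}\le e^{-\beta z}, \tag{2.3}$$

and

$$a:=\inf_{q\in\mathcal Q}\int_\delta^\Delta zq(z)\,dz>\frac{d}{\beta(e-1)}. \tag{2.4}$$

**A5:** $\limsup_{|x|\to\infty}\langle\hat x,\nabla t(x)/|\nabla t(x)|\rangle<0$.

Bai writes (2.3) in terms of subsequences. His form implies ours, and the example below satisfies both.

## 3 A Toy Counterexample

Rule (2.2) responds to the latest acceptance probabilities however long the chain has run. This can bias the chain permanently.

**Proposition 1.** *For $d=k=1$ there are a Gaussian target and a proposal family, with variances exactly as in (2.2), that satisfy A1–A5 and for which ADMG is not ergodic.*

The two scans coincide when $d=1$, so this applies to both.

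*Proof.* Let $\sigma=10^{-6}$ and $\pi=N(0,\sigma^2)$. Let $H_n=\{\alpha_n>1/2\}$, and set $w_n=\sigma^2$ on $H_n$ and $w_n=1-\sigma$ otherwise. With probability $1-w_n$, propose a *short* step, uniform on $[-\sigma,\sigma]$. With probability $w_n$, propose a *long* step, uniform on $[-\ell_n,\ell_n]$, where

$$(1-w_n)\sigma^2+w_n\ell_n^2=3v_1^{(n)}.$$

The variance is then (2.2), and $\ell_n\ge0.1$. When $\Sigma_n>0$, the proposal is a function of $\Sigma_n$ and the prescribed variance.

Every proposal density is even and at least $1/2$ on $[-\sigma,\sigma]$. So A1–A3 and A5 hold. The ratios in (2.3) tend to zero, so A4 holds with $\delta=\sigma/2$, $\Delta=\sigma$ and $\beta$ large.

Suppose the algorithm is ergodic. Then $\mathbb P(\Sigma_n=0)\le\mathbb P(X_n=X_0)\to0$, so the initial phase contributes only $o(1)$ below.

*Low acceptance persists.* A proposal $Y$ has acceptance probability above $1/2$ only if $|Y|\le|X_n|+2\sigma$. Hence, by ergodicity,

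$$\mathbb P(H_n^c\cap H_{n+1})\le\sigma+\mathbb E\big[1\wedge10(|X_n|+2\sigma)\big]+o(1)\le31\sigma+o(1).$$

*High acceptance does not.* On $H_n$, a short step away from the origin of length at least $3\sigma/4$ is proposed with probability at least $1/10$. Either it makes $H_{n+1}$ fail, or it is accepted with probability above $1/2$. If it is accepted, a second such proposal has acceptance probability at most $e^{-27/32}<1/2$. Therefore

$$\mathbb P(H_{n+2})\le\left(1-\tfrac1{200}\right)\mathbb P(H_n)+62\sigma+o(1),$$

and $\limsup_n\mathbb P(H_n)\le12400\sigma$.

*Low acceptance is rare near the origin.* Let $I=[-\sigma/8,\sigma/8]$ and $g_n=\mathbb P(H_n^c,\ X_n\in I)$. A move into $I$ from outside has acceptance probability $1$. A short step from $I$ has acceptance probability at least $e^{-5/8}>1/2$. So the event defining $g_{n+1}$ requires $X_n\in I$ and a long proposal, which gives

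$$g_{n+1}\le(1-\sigma)g_n+\sigma^2+o(1).$$

Thus $\limsup_n g_n\le\sigma$.

Altogether, $\pi(I)\le12401\sigma<0.02$. But $\pi(I)>0.09$, a contradiction. $\square$

## 4 The Algorithm and Ergodicity

### 4.1 ADMG with rare retuning

Fix $v_{\max}\ge0.01$ and probabilities $p_n\to0$, which may decay arbitrarily slowly. Start with any orthonormal basis and any variances in $[0.01,v_{\max}]$. Iteration $n$ runs as follows.

**Step 1.** Toss an independent coin that shows heads with probability $p_n$.

**Step 2.** If it shows heads and $\Sigma_n$ is nonsingular, recompute the eigenvectors and the variances (2.2), capping the latter at $v_{\max}$. Otherwise keep the previous parameter.

**Step 3.** Draw $X_{n+1}$ from the kernel (2.1).

The coin is a standard device; see Roberts and Rosenthal (2007) and Chimisov et al. (2018). For Gaussian proposals A4 already forces a cap, because the integral in (2.4) tends to zero as the variance grows.

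### 4.2 Ergodicity

We add the following conditions.

**B1:** There are $\varepsilon>0$ and $M<\infty$ such that $\varepsilon\mathbf 1(|z|\le\varepsilon)\le q(z)\le M$ for all $q\in\mathcal Q$ and $z\in\mathbb R$.

**B2** (Diminishing Adaptation)**:** From every starting point, $D_n:=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability.

**B3:** $\sup_{q\in\mathcal Q}\int_{|z|>T}q(z)\,dz\to0$ as $T\to\infty$.

**Remark 1.** *The example in Section 3 satisfies B1, so B2 cannot be omitted. Nor can B1 be replaced by A3. To see this, let $\pi=N(0,1)$ and $\epsilon_n=(n+100)^{-2}$. At time $n$, draw the increment uniformly from $[-1,1]$ with probability $\epsilon_n$, and otherwise uniformly from $\{1\le|z|\le1+\epsilon_n\}$. Then A1–A5, B2 and B3 hold. Yet the chain started at $0$ stays within $0.02$ of the integers forever with probability at least $0.98$. We do not know whether B3, or the upper bound in B1 alone, can be dropped.*

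**Remark 2.** *For $d\ge2$, slow variation of $\Sigma_n$ does not imply B2. If two bases share no line, their random-scan moves away from a given point are mutually singular, however close the bases are. So we leave open the variant of ADMG that deletes the acceptance factor from (2.2) but still changes the basis at every iteration.*

**Theorem 1.** *Under A1, A2, A4, B1 and B2, every adaptive algorithm using the random-scan kernels (2.1) is ergodic. If B3 also holds, the same is true for the systematic-scan kernels.*

Section A gives the proof.

**Corollary 1.** *Suppose the proposals are Gaussian and A1 and A4 hold. Then ADRSMG and ADSSMG, modified as in Section 4.1, are ergodic.*

*Proof.* The variances lie in $[0.01,v_{\max}]$, so A2, B1 and B3 hold. Also $\mathbb P(D_n>0)\le p_{n+1}\to0$. $\square$

**Remark 3.** *Bai's argument relies on three results from the 2008 version of Bai et al. (2011) and on the main theorem of Roberts and Rosenthal (2007). It proves the drift by contradiction along subsequences, using Laplace transforms of the proposals. Steps 1 and 2 of Lemma 1 below replace that drift calculation by a first-moment bound. Step 3, needed only for the systematic scan, fills a gap: Bai's inequality (A.27) treats a direction in the cone at the start of a sweep as still being there when its turn comes. We have not seen the argument of Step 3 elsewhere.*

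*The drift function $t^{-s}$ comes from the work cited in Section 1. The final part of the proof combines Doeblin's cancellation of a common component (compare Hairer and Mattingly, 2011) with Roberts and Rosenthal's idea of freezing the adaptation.*

## A Proof of Theorem 1

The assumptions of Theorem 1 are in force throughout, and no constant depends on $\gamma$. Put $W=-\log t$. Taking $z=\delta$ and $u=\hat x$ in (2.3) gives $W(x)\ge W(x-\delta\hat x)+1/2$ for large $|x|$. Iterating shows that $W(x)\to\infty$ as $|x|\to\infty$.

**Lemma 1.** *There are $s>0$, $\rho\in(0,1)$ and $b<\infty$ such that $V=e^{sW}$ satisfies $P_\gamma V\le\rho V+b$ for all $\gamma$.*

*Proof.* **Step 1: gain and loss.** One iteration from $x$ consists of $r$ updates, where $r=1$ for the random scan and $r=d$ for the systematic scan. Let $\xi_1,\dots,\xi_r$ be the resulting increments of $W$. With $K=\beta\Delta$, put

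$$G=\sum_j\xi_j^+,\qquad L=K\wedge\sum_j\xi_j^-.$$

A proposal that would raise $W$ by $w>0$ is accepted with probability $e^{-w}$. So, conditionally on the earlier updates,

$$\mathbb E\xi_j^+\le\sup_{w>0}we^{-w}=1/e,\qquad\mathbb P(\xi_j>w)\le e^{-w}. \tag{A.5}$$

Hence $\mathbb EG\le r/e$ and $\mathbb Ee^{G/2}\le2^d$. For $0<s\le1/4$, the remainder after the linear term in the expansion of $e^{s(G-L)}$ is at most $s^2(G+K)^2e^{G/4}$. Thus, for a constant $C$,

$$\frac{P_\gamma V(x)}{V(x)}\le\mathbb Ee^{s(G-L)}\le1+s\left(\frac re-\mathbb EL\right)+Cs^2.$$

Since $1/e<0.37$ and $V$ is bounded on balls, the lemma follows for small $s$ once we show that

$$\mathbb EL\ge0.4\,r\quad\text{for all }\gamma\text{ and all sufficiently large }|x|. \tag{A.6}$$

**Step 2: the random scan.** By A2 we may change the signs of the $u_j$ so that all the coordinates $\hat x_j=\langle\hat x,u_j\rangle$ are nonnegative. Let $\hat x_i$ be the largest. Then $\hat x_i\ge d^{-1/2}$, so $u_i\in\mathcal C(x)$.

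Call a point $y$ *favourable* if

$$\int_\delta^\Delta\Big[K\wedge\big(W(y)-W(y-zu_i)\big)^+\Big]q_i(z)\,dz\ge0.8\,\beta a.$$

Downhill proposals are always accepted. So an update along $u_i$ from a favourable point has $\mathbb E(K\wedge\xi^-)\ge0.8\beta a$.

Let $S_R$ be the set of $z\in[\delta,\Delta]$ such that

$$W(y)-W(y-zu)\ge0.95\,\beta z\quad\text{whenever }|y|\ge R\text{ and }u\in\mathcal C(y).$$

These sets are closed, and by (2.3) they increase to $[\delta,\Delta]$ as $R\to\infty$. Since $q\le M$, for large $R$ we have $\int_{S_R}zq(z)\,dz\ge0.95a$ for all $q\in\mathcal Q$. Therefore $x$ itself is favourable when $|x|$ is large.

By (2.4), $\beta a>0.58d$. The random scan chooses $u_i$ with probability $1/d$, so $\mathbb EL\ge0.8\beta a/d>0.4$. This proves (A.6) for the random scan.

**Step 3: the systematic scan.** Here $i-1$ updates come before the one along $u_i$. We first give a test for a point near $x$ to be favourable, and then show that these updates rarely fail it.

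The equality $\hat x_i=d^{-1/2}$ forces $\hat x_j=d^{-1/2}$ for every $j$. By compactness, there is $c=c(d)\in(0,1]$ such that

$$\hat x_i-d^{-1/2}+\hat x_j\ge c\quad\text{for all }j.$$

Fix $h\in(0,c\delta]$ with $3M\Delta h\le0.05a$. Then fix $R$ so that $[\delta,\Delta]\setminus S_R$ has measure at most $h$.

For $0\le\eta\le h$, the map $z\mapsto\sqrt{z^2+\eta^2}$ sends $[\delta,\Delta-h]$ into $[\delta,\Delta]$ with derivative at least $1/2$. So it sends all of $[\delta,\Delta]$, apart from a set of measure at most $3h$, into $S_R$. Consequently

$$\int_\delta^\Delta\mathbf 1\big(\sqrt{z^2+\eta^2}\in S_R\big)\,zq_i(z)\,dz\ge0.95a. \tag{A.7}$$

Using B3, fix $T\ge K$ such that $de^{-T}\le0.03$ and $d\int_{|z|>T}q\le0.03$ for all $q\in\mathcal Q$. Cover $[-T,T]^2$ by $J$ rectangles of width $h$ and height $0.1$. Finally, fix $h_0\in(0,h)$ with $dMJh_0\le0.04$.

*Claim. Let $|x|$ be large and $|y-x|\le dT$. If $W(y+\eta u_j)\le W(y)+0.1$ for some $j\ne i$ and some $\eta\in[h_0,h]$, then $y$ is favourable.*

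To prove this, put $y'=y+\eta u_j$ and $v=zu_i+\eta u_j$, where $z\in[\delta,\Delta]$. We have $|v|\le z+\eta^2/(2\delta)$ and $\eta\le c\delta\le z$. Hence

$$\langle\hat x,v\rangle-d^{-1/2}|v|\ \ge\ z(\hat x_i-d^{-1/2})+\eta\hat x_j-\frac{\eta^2}{2\delta}\ \ge\ \frac{ch_0}2.$$

Also $|v|\le2\Delta$, and $y'/|y'|$ lies within $2(dT+h)/|x|$ of $\hat x$. So for large $|x|$ we have $|y'|\ge R$ and $v/|v|\in\mathcal C(y')$. Now $y'-v=y-zu_i$ and $\beta z\ge1$. Whenever $|v|\in S_R$, it follows that

$$W(y)-W(y-zu_i)\ge0.95\beta|v|-0.1\ge0.85\beta z.$$

Since $0.85\beta z\le K$ and $0.85\cdot0.95>0.8$, the claim follows from (A.7).

Let $y_0=x,y_1,\dots,y_d$ be the states in the sweep, and let $Z_1,\dots,Z_d$ be the proposed increments. For $j<i$, put $g_j(z)=W(y_{j-1}+zu_j)-W(y_{j-1})$ and

$$B_j=\big\{z:\ |z|\le T,\ |g_j(z)|\le T,\ g_j(z+\eta)>g_j(z)+0.1\text{ for all }\eta\in[h_0,h]\big\}.$$

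Suppose $z<z'$ belong to $B_j$, and the points $(z,g_j(z))$ and $(z',g_j(z'))$ lie in the same rectangle. Then $z'-z\le h$ and $g_j(z')\le g_j(z)+0.1$, which forces $z'-z<h_0$. So $B_j$ has measure at most $Jh_0$. It is determined by $y_{j-1}$, and therefore $\mathbb P(Z_j\in B_j)\le MJh_0$.

By (A.5) and the choice of $T$ and $h_0$, with probability at least $0.9$ we have

$$|Z_j|\le T,\qquad\xi_j\le T,\qquad Z_j\notin B_j\qquad\text{for all }j<i.$$

This event is determined before update $i$. On it, one of three cases occurs.

- Some $j<i$ has $\xi_j<-T$. Then $L=K\ge\beta a$.
- No proposal before update $i$ is accepted. Then $y_{i-1}=x$ is favourable.
- Otherwise, let $j<i$ be the last accepted update. Then $y_{i-1}=y_{j-1}+Z_ju_j$ lies within $dT$ of $x$, and $|g_j(Z_j)|=|\xi_j|\le T$. Since $Z_j\notin B_j$, the claim shows that $y_{i-1}$ is favourable.

Hence $\mathbb EL\ge0.9\cdot0.8\,\beta a>0.4d$, which is (A.6). $\square$

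**Lemma 2.** *For every ball $B=\{|x|\le R\}$ there are an integer $N$, a number $\kappa\in(0,1)$ and a probability measure $\nu$ such that $P_\gamma^N(x,\cdot)\ge\kappa\nu$ for all $x\in B$ and all $\gamma$.*

*Proof.* By A1, acceptance probabilities between points of norm at most $R+2\varepsilon$ are at least some $p>0$. Consider sweeps in which every proposal is accepted. By B1 and orthonormality,

$$P_1\cdots P_d(x,dy)\ge(\varepsilon p)^d\,\mathbf 1(|y-x|\le\varepsilon)\,dy\qquad\text{for }|x|\le R+\varepsilon.$$

The same bound, multiplied by $d^{-d}$, holds for $d$ steps of the random scan.

Take a positive integer $\ell\ge2R/\varepsilon$. Apply the bound $\ell$ times, requiring the $j$th landing point to lie within $\varepsilon/4$ of $(1-j/\ell)x$. This gives the lemma with $\nu$ uniform on $\{|y|\le\varepsilon/4\}$. $\square$

*Proof of Theorem 1.* Let $\mu_{n,m}=P_{\Gamma_n}^m(X_n,\cdot)$, the conditional law after $m$ further steps with the parameter frozen at time $n$. Lemma 1 gives

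$$\mathbb E\mu_{n,m}(V)\le V(X_0)+\frac b{1-\rho}\qquad\text{for all }n,m.$$

Fix $\eta>0$. Since $V(x)\to\infty$, there is a ball $B$ with $\mathbb E\mu_{n,m}(B^c)+\pi(B^c)\le\eta$ for all $n,m$. Take $N,\kappa,\nu$ from Lemma 2.

For any probability measure $\mu$, the positive and negative parts of $\mu-\pi$ both have mass $\|\mu-\pi\|$. Each gives $B$ mass at least $\tau=(\|\mu-\pi\|-\mu(B^c)-\pi(B^c))^+$. After applying $P_\gamma^N$, both dominate $\kappa\tau\nu$, and this common part cancels. Thus

$$\|\mu P_\gamma^N-\pi\|\le(1-\kappa)\|\mu-\pi\|+\kappa\big(\mu(B^c)+\pi(B^c)\big).$$

Iterating with $\gamma=\Gamma_n$ and taking expectations gives $\mathbb E\|\mu_{n,\ell N}-\pi\|\le(1-\kappa)^\ell+\eta$. We can therefore fix $m$ such that

$$\mathbb E\|\mu_{n,m}-\pi\|\le2\eta\qquad\text{for all }n. \tag{A.8}$$

It remains to undo the freezing. For a Borel set $A$ and $0\le j\le m$, let $f_j=P_{\Gamma_n}^{m-j}\mathbf 1_A$. These functions take values in $[0,1]$ and are determined at time $n$. So, for $j<m$,

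$$\big|\mathbb E[f_{j+1}(X_{n+j+1})-f_j(X_{n+j})]\big|=\big|\mathbb E[(P_{\Gamma_{n+j}}-P_{\Gamma_n})f_{j+1}(X_{n+j})]\big|\le\sum_{l=0}^{m-1}\mathbb ED_{n+l}.$$

Sum over $j$, use (A.8), and take the supremum over $A$:

$$\|\mathcal L(X_{n+m})-\pi\|\le2\eta+m\sum_{l=0}^{m-1}\mathbb ED_{n+l}.$$

Since $D_n\le1$, B2 makes the last sum tend to zero. As $\eta$ was arbitrary, the algorithm is ergodic. $\square$
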